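# On the Complexity of Bipolar Argumentation Frameworks: ETH-Tight Bounds in the Width of the Support Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bipolar argumentation frameworks add a support relation to Dung's framework. When supports are acyclic and are read as necessary or as deductive, they partially order the arguments. In this paper we ask how much this order alone simplifies reasoning, with no restriction on the attacks between arguments.

For finite frameworks whose support order has width $w$, we show that acceptance is fixed-parameter tractable under the complete, preferred, stable, semi-stable, grounded and ideal semantics. Up to polynomial factors, credulous complete and preferred acceptance, stable acceptance and ideal acceptance take time $4^w$. Skeptical preferred acceptance takes time $2^{O(w^2)}$, and semi-stable acceptance takes time $2^{2^{O(w)}}$. Under the Exponential Time Hypothesis (ETH), these bounds cannot be lowered to $2^{o(w)}$, $2^{o(w^2)}$ and $2^{2^{o(w)}}$, respectively. The algorithms rest on a lattice property analogous to that of stable matchings. If attacks may target attacks, credulous complete acceptance becomes W[1]-hard in $w$.

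**Keywords:** abstract argumentation, bipolar frameworks, parameterized complexity

## 1 Introduction

An abstract Argumentation Framework (AF) describes a dispute by a set of arguments and an attack relation (Dung 1995). A Bipolar AF (BAF) also has *supports*. A necessary support $a\Rightarrow b$ allows $b$ to be accepted only together with $a$ (Nouioua and Risch 2011), and a deductive support imposes the converse condition (Villata et al. 2012). Alfano et al. (2020) treat these frameworks and their recursive extensions uniformly, under six semantics, by means of logic programs. They assume that supports are acyclic, so each of their BAFs carries a partial order.

**Example 1.** A council discusses building a footpath ($a_1$), widening it ($a_2$), and opening the widened path to cars ($a_3$). It also discusses surveying a nearby wetland ($b_1$), protecting it ($b_2$), and closing the protected area ($b_3$). Each step presupposes the previous one, so $a_1\Rightarrow a_2\Rightarrow a_3$ and $b_1\Rightarrow b_2\Rightarrow b_3$ are necessary supports. A last argument $c$ asks for less traffic. There are mutual attacks between $a_3$ and $b_2$, between $a_2$ and $b_3$, and between $a_3$ and $c$. The preferred extensions are
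$$E_1=\{a_1,a_2,a_3,b_1\},\quad E_2=\{a_1,a_2,b_1,b_2,c\},\quad E_3=\{a_1,b_1,b_2,b_3,c\}.$$
The seven arguments form three lines of reasoning, and an extension says how far to follow each. □

The number of such lines is the *width* $w$ of the support order. With $n$ arguments there are at most $(n+1)^w$ ways to follow them, so acceptance can be decided in time $n^{O(w)}$. This raises a question: *can the width be removed from the exponent of $n$, whatever the attacks are, and at what price for each semantics?*

In the worst case, BAFs are exactly as hard as AFs under the complete, stable and preferred semantics (Alfano et al. 2024). For AFs, skeptical preferred and skeptical semi-stable acceptance are both $\Pi_2^p$-complete (Dunne and Bench-Capon 2002; Dvořák and Woltran 2010). Fixed-parameter algorithms are known for attack graphs of small treewidth (Dvořák, Pichler and Woltran 2012), of small clique-width (Dvořák, Szeider and Woltran 2010), or close to certain tractable classes (Dvořák, Ordyniak and Szeider 2012). For clique-width, the preferred and semi-stable semantics both have doubly exponential bounds (Mahmood et al. 2025). All these parameters restrict the attacks. We know of no earlier fixed-parameter algorithm that restricts only the supports.

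**Contributions.** Our results concern finite frameworks with acyclic supports.

- We show that the relevant admissible sets of a BAF fall into fewer than $4^w$ classes, each described by a 2-CNF formula computable in polynomial time (Theorems 1 and 2).
- We derive fixed-parameter algorithms for acceptance, under both readings of support (Theorems 3–5).
- We prove matching lower bounds under ETH, even when the supports form disjoint paths (Theorem 6).
- We show that, under standard complexity assumptions, fixed-parameter tractability fails for the four recursive bipolar frameworks of Alfano et al. (Theorem 7).

**Overview of the bounds.** Table 1 omits factors polynomial in $n$. Grounded acceptance and skeptical complete acceptance are always polynomial. The lower bound in the first row is inherited from AFs.

| Acceptance problem | Time | Impossible under ETH |
|---|---|---|
| credulous complete or preferred; credulous or skeptical stable; ideal | $4^w$ | $2^{o(w)}$ |
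| skeptical preferred | $2^{O(w^2)}$ | $2^{o(w^2)}$ |
| credulous or skeptical semi-stable | $2^{2^{O(w)}}$ | $2^{2^{o(w)}}$ |

*Table 1. Dependence on the width of the support order.*

## 2 Preliminaries

All frameworks are finite and nonempty, and $n$ denotes the number of arguments.

### 2.1 Argumentation Frameworks

An AF is a pair $\langle A,\Omega\rangle$ with $\Omega\subseteq A\times A$. For $S\subseteq A$, let $\mathit{Def}(S)$ be the set of arguments attacked by a member of $S$. We say that $S$ *defeats* them. Let $\mathit{Acc}(S)$ be the set of arguments whose attackers all lie in $\mathit{Def}(S)$. The *range* of $S$ is $R(S)=S\cup\mathit{Def}(S)$.

The set $S$ is *conflict-free* if $S\cap\mathit{Def}(S)=\emptyset$. A conflict-free set is *admissible* if $S\subseteq\mathit{Acc}(S)$, and is a *complete extension* if $S=\mathit{Acc}(S)$. A complete extension is:

- *grounded* if it is the least one, and *preferred* if it is a maximal one;
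- *stable* if its range is $A$;
- *semi-stable* if it is preferred and no preferred extension has a strictly larger range;
- *ideal* if it is the greatest one contained in all preferred extensions.

All comparisons are by inclusion. An argument is *credulously* (*skeptically*) accepted under a semantics if some (every) extension contains it. We use two standard facts.

**(F1)** The preferred extensions are the maximal admissible sets. The stable extensions are the admissible sets of range $A$. If $S$ is admissible, so is $\mathit{Acc}(S)$ (Dung 1995).

**(F2)** If $S$ and $T$ are admissible and $\mathit{Def}(S)\cap T=\emptyset$, then $S\cup T$ is admissible. Indeed, an attack from $T$ on $S$ would force an attack from $S$ on $T$.

### 2.2 Bipolar Argumentation Frameworks

A BAF is a triple $\Delta=\langle A,\Omega,\Gamma\rangle$, where $\Gamma\subseteq A\times A$ is an acyclic support relation. The *support order* $\preceq$ is the reflexive and transitive closure of $\Gamma$. The *width* $w$ is the largest number of pairwise $\preceq$-incomparable arguments.

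**AF with Necessities (AFN).** Write $b\leadsto a$ if $(b,c)\in\Omega$ for some $c\preceq a$. The sets $\mathit{Def}(S)$ and $\mathit{Acc}(S)$, and hence all semantics, are those of the AF $\langle A,\leadsto\rangle$. This is the unfolded form of the recursive Definition 2 of Alfano et al. (2020), which is also adopted by Alfano et al. (2024). It corresponds to the logic program with the rules
$$a\leftarrow\bigwedge_{(b,a)\in\Omega}\neg b\ \wedge\bigwedge_{(c,a)\in\Gamma}c\qquad(a\in A).$$

**AF with Deductive supports (AFD).** The semantics is that of the AFN with all supports reversed. Reversal preserves the width, so every result stated for AFNs also holds for AFDs.

### 2.3 Recursive Bipolar Argumentation Frameworks

A Rec-BAF $\langle A,\Sigma,\Pi,\mathbf s,\mathbf t\rangle$ has a set $\Sigma$ of attack names and a set $\Pi$ of support names. Each name has a source $\mathbf s(\cdot)\in A$ and a target $\mathbf t(\cdot)\in A\cup\Sigma\cup\Pi$. We consider only Rec-BAFs whose supports target arguments and form an acyclic graph. Their width is defined as above.

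Alfano et al. (2020) give four readings of a Rec-BAF. In the one called RAFN, each $X\in A\cup\Sigma\cup\Pi$ has the equation
$$X=\bigwedge_{\alpha\in\Sigma,\ \mathbf t(\alpha)=X}(\neg\alpha\vee\neg\mathbf s(\alpha))\ \wedge\bigwedge_{\beta\in\Pi,\ \mathbf t(\beta)=X}(\neg\beta\vee\mathbf s(\beta)).$$
In ASAF, the conjunct for $\alpha$ is just $\neg\alpha$, and the conjunct $\mathbf s(X)$ is added when $X$ is an attack. RAFD and AFRAD arise from RAFN and ASAF, respectively, by exchanging $\mathbf s(\beta)$ and $\mathbf t(\beta)$.

Under our restriction the positive dependencies are acyclic. The complete extensions are then the sets of true elements in the solutions of these equations in Kleene's three-valued logic.

### 2.4 Complexity Assumptions

ETH states that, for some $\varepsilon>0$, 3-SAT on $N$ variables cannot be decided in time $O(2^{\varepsilon N})$. It implies that 3-SAT has no algorithm subexponential in the number of variables plus clauses (Impagliazzo et al. 2001). Deciding whether a graph $G$ has a $k$-clique is W[1]-hard. Under ETH it cannot be done in time $f(k)|G|^{o(k)}$ for any computable $f$ (Chen et al. 2006).

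## 3 A Lattice Approach

Fix an AFN of width $w$. By Dilworth's theorem, $A$ can be partitioned into $\preceq$-chains $C_1,\dots,C_w$, and bipartite matching finds such a partition in polynomial time.

A *prefix set* is a set that meets every chain in an initial segment. Whatever defeats $a$ also defeats every argument above $a$. Hence $\mathit{Def}(S)$ meets every chain in a final segment, and $\mathit{Acc}(S)$ is a prefix set. In particular, every complete extension is a prefix set.

### 3.1 Profiles

The operator $\mathit{Def}$ preserves unions. It need not preserve intersections, since two sets can defeat an argument for different reasons. One could fix, for each chain, the chain that defeats the largest part of it, which gives $w^w$ cases. It turns out to be enough to fix *how often* each chain plays this role.

**Definition 1.** Let $S$ be a prefix set. The *leader* of $C_j$ in $S$ is the least index $i$ that maximizes $|\mathit{Def}(S\cap C_i)\cap C_j|$. Let $L_i(S)$ be the set of indices $j$ such that $C_j$ has leader $i$. The *profile* of $S$ is
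$$\pi(S)=(|L_1(S)|,\dots,|L_w(S)|).$$

We call any vector of $w$ nonnegative integers with sum $w$ a profile. There are $\binom{2w-1}{w}<4^w$ of them.

**Theorem 1.** *If prefix sets $S$ and $T$ have the same profile, then $S\cap T$ and $S\cup T$ also have that profile, and $\mathit{Def}(S\cap T)=\mathit{Def}(S)\cap\mathit{Def}(T)$.*

The counting argument behind this theorem comes from the theory of stable matchings (Alkan 2002). The closest statement we know is that market-clearing cutoffs form a lattice (Azevedo and Leshno 2016). Here the attacking chains act as colleges, the attacked chains as students, and the profile as the vector of capacities.

**Example 2.** In Example 1, let $C_1=\{a_1,a_2,a_3\}$, $C_2=\{b_1,b_2,b_3\}$ and $C_3=\{c\}$. The disjoint sets $\{b_1,b_2\}$ and $\{c\}$ both defeat $a_3$. Their profiles are $(2,1,0)$ and $(2,0,1)$. By contrast, $E_2$ and $E_3$ both have profile $(2,1,0)$. They defeat $\{a_3,b_3\}$ and $\{a_2,a_3\}$, and their intersection defeats $\{a_3\}$. □

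Take propositional variables $\mathit{in}_a$ and $\mathit{out}_a$ for $a\in A$. Let $[S]$ be the assignment in which $\mathit{in}_a$ is true iff $a\in S$, and $\mathit{out}_a$ is true iff $a\in\mathit{Def}(S)$.

**Theorem 2.** *Given an AFN and a profile $p$, one can compute in polynomial time a Horn 2-CNF formula $\Phi_p$ whose models are exactly the assignments $[S]$ for the admissible prefix sets $S$ of profile $p$.*

A satisfiable Horn formula has a least model. This gives a bound that does not depend on $n$.

**Corollary 1.** *Among the admissible prefix sets containing a given set of arguments, fewer than $4^w$ are minimal. They can be listed in time $4^w n^{O(1)}$.*

### 3.2 Acceptance Problems

The problems in the first row of Table 1 need one pass over the profiles.

**Theorem 3.** *For AFNs of width $w$, the following can be done in time $4^w n^{O(1)}$: deciding credulous complete and preferred acceptance, deciding the existence of a stable extension and credulous and skeptical stable acceptance, and computing the ideal extension.*

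A preferred extension omits an argument exactly when it attacks all the minimal sets that Corollary 1 gives for that argument. On each chain, only $2^{O(w)}$ positions matter for this purpose.

**Theorem 4.** *For AFNs of width $w$, skeptical preferred acceptance can be decided in time $4^{w^2+w}n^{O(1)}$.*

For the semi-stable semantics we must compare extensions that may be in conflict with each other. We eliminate the quantifier over competing extensions, at the cost of a second exponential.

**Theorem 5.** *For AFNs of width $w$, credulous and skeptical semi-stable acceptance can be decided in time $2^{2^{O(w)}}n^{O(1)}$.*

These results also apply to plain AFs. Let $\delta$ be the largest number of arguments whose sets of attackers are pairwise incomparable under inclusion. Order the arguments by inclusion of these sets, break ties linearly, and take the resulting strict order as $\Gamma$. This AFN has width $\delta$, and its relation $\leadsto$ equals $\Omega$.

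**Corollary 2.** *Theorems 3–5 hold for AFs with $\delta$ in place of $w$.*

## 4 Lower Bounds

A chain with $M+1$ arguments can store a number in $\{0,\dots,M\}$. Attacks between two chains can apply any nonincreasing function to it. Our reductions are written in a language that expresses this.

**Definition 2.** A *network* over $\{0,\dots,M\}$, with $M\ge1$, is a finite set $V$ of variables. Each $v\in V$ has one equation, of the form
$$v=f(u),\qquad v=\min(u,u'),\qquad\text{or}\qquad v=\max(u,u').$$
Here $u,u'\in V$, and $f$ is a nondecreasing or nonincreasing self-map of $\{0,\dots,M\}$, given as a table. Cycles are allowed.

A *solution* $I$ assigns to each $v$ a nonempty integer interval $I(v)=[v^-,v^+]$. This must be the smallest interval containing all values of the right-hand side as the operands range independently over their intervals. A solution $J$ *refines* $I$ if $J(v)\subseteq I(v)$ for all $v$. We put $U_I(v)=\{t\mid v^-<t\le v^+\}$.

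**Proposition 1.** *From a network one can construct, in time polynomial in $|V|$ and $M$, an AFN with arguments $v[t]$ and $\bar v[t]$ $(v\in V,\ 0\le t\le M)$ whose supports form $2|V|$ disjoint paths, such that*
$$I\longmapsto E_I=\{v[t]\mid t\le v^-\}\cup\{\bar v[t]\mid t\le M-v^+\}$$
*is a bijection from solutions to complete extensions. Moreover, $E_I\subseteq E_J$ iff $J$ refines $I$, and $R(E_I)\subseteq R(E_J)$ iff $U_J(v)\subseteq U_I(v)$ for all $v$.*

For the preferred semantics we encode a formula with $N$ variables in width $O(\sqrt N)$. For the semi-stable semantics, width $O(\log N)$ suffices.

**Theorem 6.** *Assume ETH. Even for AFNs whose supports form disjoint paths (possibly with a single argument), there is no algorithm running in time:*

1. *$2^{o(w)}n^{O(1)}$ for any problem in the first row of Table 1;*
2. *$2^{o(w^2)}n^{O(1)}$ for skeptical preferred acceptance;*
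3. *$2^{2^{o(w)}}n^{O(1)}$ for credulous or for skeptical semi-stable acceptance.*

The AF $\langle A,\leadsto\rangle$ has $\delta\le w$, so the same lower bounds apply to Corollary 2.

## 5 Recursive BAFs

In a BAF, every attack depends on a single chain. An attack that is itself attacked can depend on several chains at once, and an attack on a support can cancel the order. Both features change the complexity.

**Theorem 7.** *Consider credulous complete acceptance of an argument in a Rec-BAF $\Delta$ whose supports target arguments and are acyclic. Under each of RAFN, ASAF, RAFD and AFRAD:*

1. *the problem is NP-hard for width $1$;*
2. *if no support is attacked, the problem can be decided in time $|\Delta|^{O(w)}$, but it is W[1]-hard in $w$, and under ETH it cannot be decided in time $f(w)|\Delta|^{o(w)}$ for any computable $f$.*

## 6 Discussion and Future Work

A narrow support order makes acceptance in a BAF fixed-parameter tractable for every attack relation. Under ETH, the width also separates skeptical preferred from skeptical semi-stable acceptance, although the two problems have the same classical complexity. The parameter is demanding, since each argument untouched by supports adds one to it. Corollary 2, applied to $\langle A,\leadsto\rangle$, can lower it by using dependencies that were not declared as supports.

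The number $\delta$ is a directed form of the Dilworth number of a graph (Foldes and Hammer 1978). Belmonte and Vatshelle (2013) solve many domination-type problems in polynomial time for each fixed Dilworth number. Jaffke et al. (2021) find kernels of digraphs, that is, stable extensions after reversing the edges, in polynomial time for each fixed bi-mim-width, given a decomposition. In both cases the degree of the polynomial grows with the parameter, whereas in Corollary 2 it does not. The Dilworth number has also been used for data reduction in hitting set problems (van Bevern et al. 2021).

Our algorithms do not follow from those for clique-width. Split permutation graphs have Dilworth number at most two and unbounded clique-width (Korpelainen et al. 2014). Turning their edges into mutual attacks and making the clique vertices self-attacking gives AFs with $\delta\le4$. Model checking for posets of bounded width (Gajarský et al. 2015) and for bounded twin-width (Bonnet et al. 2022) is related in spirit, but those general theorems do not provide the bounds of Table 1.

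We leave open the optimal base in Theorem 3 and the complexity of counting extensions. It would also be useful to identify restricted forms of recursive attacks that preserve Theorem 1.

## References

- Alfano, G., Greco, S., Parisi, F., and Trubitsyna, I. 2020. On the semantics of abstract argumentation frameworks: A logic programming approach. *Theory Pract. Log. Program.* 20. arXiv:2008.02550.
- Alfano, G., Greco, S., Parisi, F., and Trubitsyna, I. 2024. Cyclic supports in recursive bipolar argumentation frameworks: Semantics and LP mapping. *Theory Pract. Log. Program.* 24. arXiv:2408.08916.
- Alkan, A. 2002. A class of multipartner matching markets with a strong lattice structure. *Economic Theory* 19.
- Azevedo, E. M. and Leshno, J. D. 2016. A supply and demand framework for two-sided matching markets. *J. Political Economy* 124.
- Belmonte, R. and Vatshelle, M. 2013. Graph classes with structured neighborhoods and algorithmic applications. *Theor. Comput. Sci.* 511.
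- van Bevern, R., Kirilin, A. M., Skachkov, D. A., Smirnov, P. V., and Tsidulko, O. Yu. 2021. Serial and parallel kernelization of Multiple Hitting Set parameterized by the Dilworth number, implemented on the GPU. arXiv:2109.06042.
- Birkhoff, G. 1937. Rings of sets. *Duke Math. J.* 3.
- Bonnet, É., Kim, E. J., Thomassé, S., and Watrigant, R. 2022. Twin-width I: Tractable FO model checking. *J. ACM* 69.
- Chen, J., Huang, X., Kanj, I. A., and Xia, G. 2006. Strong computational lower bounds via parameterized complexity. *J. Comput. Syst. Sci.* 72.
- Dimopoulos, Y. and Torres, A. 1996. Graph theoretical structures in logic programs and default theories. *Theor. Comput. Sci.* 170.
- Dung, P. M. 1995. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and n-person games. *Artif. Intell.* 77.
- Dunne, P. E. 2009. The computational complexity of ideal semantics. *Artif. Intell.* 173.
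- Dunne, P. E. and Bench-Capon, T. J. M. 2002. Coherence in finite argument systems. *Artif. Intell.* 141.
- Dvořák, W., Ordyniak, S., and Szeider, S. 2012. Augmenting tractable fragments of abstract argumentation. *Artif. Intell.* 186.
- Dvořák, W., Pichler, R., and Woltran, S. 2012. Towards fixed-parameter tractable algorithms for abstract argumentation. *Artif. Intell.* 186.
- Dvořák, W., Szeider, S., and Woltran, S. 2010. Reasoning in argumentation frameworks of bounded clique-width. In *Proc. COMMA*.
- Dvořák, W. and Woltran, S. 2010. Complexity of semi-stable and stage semantics in argumentation frameworks. *Inf. Process. Lett.* 110.
- Foldes, S. and Hammer, P. L. 1978. The Dilworth number of a graph. *Ann. Discrete Math.* 2.
- Gajarský, J., Hliněný, P., Lokshtanov, D., Obdržálek, J., Ordyniak, S., Ramanujan, M. S., and Saurabh, S. 2015. FO model checking on posets of bounded width. In *Proc. FOCS*.
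- Impagliazzo, R., Paturi, R., and Zane, F. 2001. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63.
- Jaffke, L., Kwon, O., and Telle, J. A. 2021. Classes of intersection digraphs with good algorithmic properties. arXiv:2105.01413.
- Korpelainen, N., Lozin, V. V., and Mayhill, C. 2014. Split permutation graphs. *Graphs Combin.* 30.
- Mahmood, Y., Hecher, M., Groven, J., and Fichte, J. K. 2025. Structure-aware encodings of argumentation properties for clique-width. arXiv:2511.10767.
- Nouioua, F. and Risch, V. 2011. Argumentation frameworks with necessities. In *Proc. SUM*.
- Villata, S., Boella, G., Gabbay, D. M., and van der Torre, L. 2012. Modelling defeasible and prioritized support in bipolar argumentation. *Ann. Math. Artif. Intell.* 66.

## Appendix A: Proofs

**Theorem 1.** *Prefix sets of a common profile $p$ are closed under $\cap$ and $\cup$, and $\mathit{Def}$ preserves their intersections.*

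We first record how leaders change when a set shrinks.

**Lemma A.1.** *If $S\subseteq T$ are prefix sets and $S\cap C_i=T\cap C_i$, then $L_i(T)\subseteq L_i(S)$.*

*Proof.* Fix $j$ and consider the quantities maximized in Definition 1. In passing from $T$ to $S$, the quantity for $i$ is unchanged and no other increases. If $i$ was the least maximizer, it remains so. □

*Proof of Theorem 1.* Let $S$ and $T$ have profile $p$. On each chain, $S\cap T$ agrees with $S$ or with $T$. Lemma A.1 therefore gives $|L_i(S\cap T)|\ge p_i$ for every $i$. Likewise, $|L_i(S\cup T)|\le p_i$ for every $i$. All profiles have sum $w$, so all these inequalities are equalities.

Fix $j$, and let $i$ be the leader of $C_j$ in $S\cap T$. By symmetry, assume that $S\cap T$ agrees with $S$ on $C_i$. Then $L_i(S)\subseteq L_i(S\cap T)$, and both sets have size $p_i$. Hence $i$ is also the leader of $C_j$ in $S$. Final segments of $C_j$ are nested, so the leader defeats everything that is defeated in $C_j$. Thus
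$$\mathit{Def}(S\cap T)\cap C_j=\mathit{Def}(S\cap C_i)\cap C_j=\mathit{Def}(S)\cap C_j.$$
It follows that $\mathit{Def}(S\cap T)\supseteq\mathit{Def}(S)\cap\mathit{Def}(T)$. The reverse inclusion holds by monotonicity. □

**Theorem 2.** *The admissible prefix sets of profile $p$ are described by a Horn 2-CNF formula $\Phi_p$ computable in polynomial time.*

*Proof.* Let $\mathcal L$ be the family of all prefix sets of profile $p$. Given $X\subseteq A$, we first show how to compute the least member $\mathrm{cl}(X)$ of $\mathcal L$ containing $X$, or detect that no member contains $X$.

Start with the least prefix set $S\supseteq X$. We maintain the invariant that every $T\in\mathcal L$ containing $X$ contains $S$. If $\pi(S)=p$, return $S$. Otherwise there is an $i$ with $|L_i(S)|<p_i$. By Lemma A.1, no $T\in\mathcal L$ containing $S$ agrees with $S$ on $C_i$. If $C_i\subseteq S$, report failure. If not, add the next element of $C_i$ to $S$ and repeat. There are at most $n$ additions.

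Identify each assignment with its set of true variables. By Theorem 1, and since $\mathit{Def}$ preserves unions, $\mathcal M=\{[S]\mid S\in\mathcal L\}$ is closed under union and intersection. If $\mathrm{cl}(\emptyset)$ does not exist, output an unsatisfiable formula. Otherwise $\mu_0=[\mathrm{cl}(\emptyset)]$ is the least member of $\mathcal M$.

For a variable $z$, let $\mu_z$ be the least member of $\mathcal M$ containing $z$, if any member does. For $z=\mathit{in}_a$ it is $[\mathrm{cl}(\{a\})]$. For $z=\mathit{out}_a$ it is the intersection of the sets $[\mathrm{cl}(\{b\})]$ over those $b\leadsto a$ for which the closure exists. If there is no such $b$, then $\mu_z$ does not exist.

Following the usual representation of a ring of sets (Birkhoff 1937), take the clauses:

- $z$, for each $z\in\mu_0$;
- $\neg z$, whenever $\mu_z$ does not exist;
- $z\to z'$, for each $z'\in\mu_z$.

Every member of $\mathcal M$ satisfies them. Conversely, a model $\mu$ equals $\mu_0\cup\bigcup_{z\in\mu}\mu_z$, and so belongs to $\mathcal M$.

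Finally, add $\neg\mathit{in}_a\vee\neg\mathit{out}_a$ for all $a$, and $\mathit{in}_a\to\mathit{out}_b$ for all $b\leadsto a$. These clauses express admissibility. All clauses are Horn and have at most two literals. □

**Theorem 3.** *Credulous complete and preferred acceptance, stable existence and acceptance, and the ideal extension take time $4^wn^{O(1)}$.*

*Proof.* By (F1), an argument $q$ lies in a complete or preferred extension iff $\Phi_p\wedge\mathit{in}_q$ is satisfiable for some $p$. The stable extensions correspond to the models of the 2-CNF formulas $\Phi_p\wedge\bigwedge_a(\mathit{in}_a\vee\mathit{out}_a)$. Adding $\mathit{in}_q$ or $\neg\mathit{in}_q$ decides stable acceptance.

For the ideal extension we use the known reduction to credulous acceptance (see Dunne 2009). Let $X$ be the set of credulously accepted arguments under the preferred semantics, and let $Y=X\setminus\mathit{Def}(X)$. Since $Y$ is conflict-free, iterating $S\mapsto S\cap\mathit{Acc}(S)$ from $Y$ yields its greatest admissible subset $S^*$.

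Every argument common to all preferred extensions lies in $Y$. Conversely, no preferred extension attacks $S^*$, so each contains $S^*$ by (F2). Hence $S^*$ is the greatest admissible set contained in all preferred extensions. The set $\mathit{Acc}(S^*)\supseteq S^*$ is also admissible and contained in all of them. Thus $S^*$ is complete, and it is the ideal extension. □

**Theorem 4.** *Skeptical preferred acceptance takes time $4^{w^2+w}n^{O(1)}$.*

*Proof.* Let $S_1,\dots,S_r$, with $r<4^w$, be the minimal admissible prefix sets containing the query $q$. Let $P_{i,l}$ be the shortest initial segment of $C_i$ that defeats a member of $S_l$, when there is one. A *candidate* is a set $X=X_1\cup\dots\cup X_w$ in which each $X_i$ is empty or equals some $P_{i,l}$. There are at most $(r+1)^w\le4^{w^2}$ candidates.

We claim that some preferred extension omits $q$ iff some candidate defeats a member of every $S_l$ and is contained in an admissible prefix set.

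Let $E$ be preferred with $q\notin E$. By (F2) and maximality, $E$ defeats a member of every $S_l$. So for each $l$ it contains some $P_{i,l}$. Let $X_i$ be the longest $P_{i,l}$ contained in $E$, or the empty set if there is none. This gives a candidate as required.

Conversely, such a candidate lies in a preferred extension $E$. If $q\in E$, then $E$ contains some $S_l$ and defeats a member of it, which is impossible.

By Theorem 2, each candidate can be checked in time $4^wn^{O(1)}$. □

**Theorem 5.** *Credulous and skeptical semi-stable acceptance take time $2^{2^{O(w)}}n^{O(1)}$.*

*Proof.* Throughout, $S$ and $T$ denote admissible prefix sets.

*Step 1: maximal ranges.* The set $S$ is semi-stable iff no $T$ satisfies $R(S)\subsetneq R(T)$. If such a $T$ exists, a preferred extension containing $T$ shows that $S$ is not semi-stable. If none exists, take a preferred $E\supseteq S$. Then $R(E)=R(S)$, so an element of $E\setminus S$ would lie in $\mathit{Def}(S)\subseteq\mathit{Def}(E)$. Hence $E=S$, and $S$ is semi-stable.

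*Step 2: coordinates.* Give each chain $C_i$ two coordinates, $|S\cap C_i|$ and $|\mathit{Def}(S)\cap C_i|$. List all coordinates as $v_1(S),\dots,v_{2w}(S)$. A condition $v_l(S)\ge t$ is either constant or is the value of a single variable in $[S]$.

Say that $T$ *decides* $C_i$ if $C_i\subseteq R(T)$. If $T$ does not decide $C_i$, then $R(S)\cap C_i\subseteq R(T)$ iff both coordinates of $C_i$ are at least as large for $T$ as for $S$. Sufficiency is clear. For necessity, the lowest element of $C_i\setminus T$ and the highest element of $C_i\setminus\mathit{Def}(T)$ lie outside $R(T)$. They must therefore lie outside $S$ and $\mathit{Def}(S)$, respectively.

*Step 3: tests.* A *test* is a triple $(p,Z,k)$, where $p$ is a profile, $Z$ is a set of chains, and $k$ is a coordinate. Let $C$ be the chain of $k$. We say that $S$ *fails* the test if there is a $T$ of profile $p$ such that:

- (a) $T$ decides every chain in $Z$;
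- (b) $v_l(T)\ge v_l(S)$ for every coordinate $l$ of a chain outside $Z$;
- (c) if $C\notin Z$, then $v_k(T)\ge v_k(S)+1$;
- (d) if $C\in Z$, then $S$ does not decide $C$.

Conditions (a) and (b) give $R(S)\subseteq R(T)$, and (c) or (d) makes the inclusion strict on $C$. Conversely, suppose $R(S)\subsetneq R(T)$. Let $Z$ be the set of chains decided by $T$, and let $C$ be a chain on which the ranges differ. By Step 2, $S$ fails $(\pi(T),Z,k)$ for some coordinate $k$ of $C$. So $S$ is semi-stable iff it fails no test. There are at most $2w\,8^w$ tests.

*Step 4: eliminating $T$.* Fix a test. Let $\Psi$ be $\Phi_p$ together with the clauses $\mathit{in}_a\vee\mathit{out}_a$ for all $a$ in the chains of $Z$. For each coordinate $l$, conditions (b) and (c) impose on $[T]$ one literal or constant $u_l(v_l(S))$. It is the constant true for the chains in $Z$. On models of $\Psi$, $u_l(t+1)$ implies $u_l(t)$.

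A 2-CNF formula is consistent with a set of literals iff it is consistent with every subset of at most two of them. This follows by induction on the size of the set. Take three models, each satisfying all the literals except possibly one, with a different exception each time. Their variable-wise majority is a model satisfying all the literals.

For coordinates $l,l'$, possibly equal, define
$$Q_{l,l'}=\{(s,t)\in\{0,\dots,n\}^2\mid\Psi\wedge u_l(s)\wedge u_{l'}(t)\text{ is satisfiable}\}.$$
If $C\in Z$ and $l,l'$ are the two distinct coordinates of $C$, also require $s+t<|C|$, which expresses (d). Then $S$ fails the test iff $(v_l(S),v_{l'}(S))\in Q_{l,l'}$ for all $l,l'$.

Each $Q_{l,l'}$ is downward closed and computable in polynomial time. Hence $(v_l(S),v_{l'}(S))\notin Q_{l,l'}$ iff $[S]$ satisfies the 2-CNF formula
$$\bigwedge_{(s,t)\in Q_{l,l'}}\big(v_l\ge s+1\ \vee\ v_{l'}\ge t+1\big).$$
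Thus passing a test amounts to satisfying one of $4w^2$ explicit 2-CNF formulas.

*Step 5: the algorithm.* Choose a profile $p'$ for $S$, and choose one of these formulas for every test. Conjoin the chosen formulas with $\Phi_{p'}$. There are at most $4^w(4w^2)^{2w8^w}=2^{2^{O(w)}}$ choices, each giving a 2-CNF formula of size $2^{O(w)}n^{O(1)}$. Together, their models describe exactly the semi-stable extensions. Adding $\mathit{in}_q$ or $\neg\mathit{in}_q$ decides acceptance. □

**Proposition 1.** *The solutions of a network correspond to the complete extensions of an AFN whose supports form $2|V|$ disjoint paths.*

*Proof.* Give each variable $v$ a companion $\bar v$, and replace its equation by two equations:

| Original equation | Replacement |
|---|---|
| $v=f(u)$, $f$ nonincreasing | $v=f(u)$, $\ \bar v=M-v$ |
| $v=f(u)$, $f$ nondecreasing | $v=f(M-\bar u)$, $\ \bar v=M-v$ |
| $v=\min(u,u')$ | $v=\min(M-\bar u,M-\bar u')$, $\ \bar v=M-v$ |
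| $v=\max(u,u')$ | $\bar v=\min(M-u,M-u')$, $\ v=M-\bar v$ |

Read over intervals, the second equation makes the interval of $\bar v$ equal to $[M-v^+,M-v^-]$. The first is then equivalent to the original equation. So the two systems have the same solutions, up to the companions.

Every new equation has the form $y=F_y$, where $F_y$ is a minimum of one or two terms $g(z)$ with $g$ nonincreasing. For each variable $y$, create the path $y[0]\Rightarrow\dots\Rightarrow y[M]$. For each term $g(z)$ of $F_y$, let $z[s]$ attack $y[t]$ whenever $g(s)<t$. The relation $\leadsto$ equals the attack relation, and $y[0]$ is unattacked.

Every complete extension therefore has the form $S_x=\{y[t]\mid t\le x_y\}$ for a vector $x$ with entries in $\{0,\dots,M\}$. By construction, $A\setminus\mathit{Def}(S_x)=S_{F(x)}$. An argument is acceptable iff no undefeated argument attacks it, so $\mathit{Acc}(S_x)=S_{F(F(x))}$.

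Thus $S_x$ is complete iff $x\le F(x)$ and $F(F(x))=x$. Since $F$ is nonincreasing, the interval solutions are precisely the families $[x_y,F_y(x)]$ for such $x$. The arguments outside the range of $S_x$ are the $y[t]$ with $x_y<t\le F_y(x)$. This gives the bijection and both statements about inclusion. □

**Theorem 6.** *Under ETH, the running times in the last column of Table 1 are impossible, even when supports form disjoint paths.*

We begin with some tools. In a network, $M$ stands for true, $0$ for false, and $\neg v$ for $M-v$. Let $\mathrm{bool}(0)=0$, and $\mathrm{bool}(t)=M$ for $t>0$. Nested expressions abbreviate equations with auxiliary variables. We use a variable $\omega$ with the equation
$$\omega=M-\mathrm{bool}(\omega),$$
whose only possible interval is $[0,M]$.

A *circuit* is an acyclic set of equations over some input variables. Intervals for the inputs determine all its other intervals. Shrinking the inputs shrinks these intervals, and singleton inputs give ordinary evaluation.

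**Lemma A.2 (table look-up).** *Let $m\ge1$, $K\ge0$, $M\ge2^m(K+1)$ and $H:\{0,\dots,K\}\times\{0,\dots,2^m-1\}\to\{0,1\}$. There is a circuit with $O(m)$ equations and inputs $x,b_0,\dots,b_{m-1}$ with the following property. If $x=t$ and the $b_j$ are truth values encoding $\sigma$ in binary, then the output is $t'+H(t',\sigma)$, where $t'=\min(t,K)$.*

*Proof.* Let $f_j(z)=\min(z+2^j,M)$. Provided there is no overflow, the expression $\max(z,\min(f_j(z),b))$ adds $2^j$ to $z$ if $b$ is true. It returns $z$ if $b$ is false.

Start with $2^mt'$, and add $2^j$ for each true $b_j$. This gives $2^mt'+\sigma$. Next apply the map
$$z\longmapsto z+H(\lfloor z/2^m\rfloor,\ z\bmod2^m),$$
extended by the identity for $z\ge2^m(K+1)$. It is nondecreasing, because it sends each $z$ to $z$ or $z+1$. Now add $2^j$ for each false $b_j$. The result is
$$2^mt'+2^m-1+H(t',\sigma)\le M,$$
so no overflow has occurred. Dividing by $2^m$ and rounding down gives the required output. □

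In the rest of the proof, $\varphi$ is a 3-CNF formula with $N$ variables. It has at least one clause, and no clause is empty or repeated.

*Proof of part 1.* We use the standard reduction (Dimopoulos and Torres 1996; Dunne 2009), with no supports. The arguments are the literals, the clauses, and two further arguments $y,z$. Complementary literals attack each other, and so do $y$ and $z$. Each literal attacks the clauses containing it, and each clause attacks $y$.

Then $y$ is credulously accepted under the complete, preferred or stable semantics iff $\varphi$ is satisfiable. The argument $z$ lies in every stable extension iff $\varphi$ is unsatisfiable, and the same holds for membership in the ideal extension. Here $w=n$ is linear in the number of variables plus clauses, so the claim follows from Section 2.4. □

*Proof of part 2.* We combine Lemma A.2 with a feedback construction of the kind used by Dunne and Bench-Capon (2002).

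Let $k=\lceil\sqrt N\rceil$, $K=2^k-1$ and $M=2^{6k}$. After padding, split the variables of $\varphi$ into $k$ blocks of size $k$. An assignment is then a vector $\xi\in\{0,\dots,K\}^k$.

Let $b$ be a vector of $6k$ bits. It consists of selectors $s_{r,i}$ $(1\le r\le3,\ 1\le i\le k)$ and three $k$-bit numbers $c_1,c_2,c_3$. Call a value of $b$ *forbidden* if:

- for each $r$, exactly one selector $s_{r,i_r}$ is true; and
- some clause has each of its literals falsified by one of the three partial assignments "block $i_r$ has value $c_r$".

We build a circuit on inputs $x_1,\dots,x_k$ and $b$. Its output $o$ is true iff $b$ is forbidden and $x_{i_r}=c_r$ for $r=1,2,3$.

The first condition is checked by Lemma A.2, with $m=6k$ and a one-element first domain, followed by $\mathrm{bool}$. For the second, compute $y_r=\max_i\min(x_i,s_{r,i})$. Add $2^j$ for each false bit $j$ of $c_r$, which gives $y_r+K-c_r$. Test whether this equals $K$ by two threshold maps with values in $\{0,M\}$. Let $o$ be the minimum of all these tests. The circuit has $O(k)$ equations, and
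$$\xi\text{ falsifies }\varphi\iff o(\xi,\sigma)\text{ is true for some value }\sigma\text{ of }b.\tag{1}$$

Complete the network with $\omega$ and the equations
$$x_i=\min(x_i,K),\qquad q=\max(o,\omega),\qquad b_j=\max\big(\min(\mathrm{bool}(b_j),q),\ \neg q\big).$$
The first is a unary equation, satisfied by every subinterval of $[0,K]$. In a solution, $I(q)$ is $\{M\}$ or $[0,M]$. If $I(q)=\{M\}$, the last equation allows exactly $\{0\}$, $\{M\}$ and $[0,M]$ for $b_j$. If $I(q)=[0,M]$, it allows only $[0,M]$.

Suppose that $\xi$ satisfies $\varphi$. Whenever $x=\xi$ and each interval for $b_j$ contains a truth value, (1) shows that the interval for $o$ contains $0$. The interval for $q$ is then $[0,M]$. So setting $x=\xi$ and every $b_j$ to $[0,M]$ gives a solution, and every solution refining it has $q=[0,M]$. By Proposition 1, some preferred extension omits $q[M]$.

Suppose that $\varphi$ is unsatisfiable, and let $I$ be a solution with $I(q)=[0,M]$. Pick $\xi_i\in I(x_i)$ for each $i$, and pick $\sigma$ as in (1). Set $x=\xi$, $b=\sigma$ and $\omega=[0,M]$. All other variables are computed acyclically from these. We get $q=\{M\}$, so the equations for the $b_j$ hold and we have a solution. It refines $I$, because every $I(b_j)$ is $[0,M]$, and it differs from $I$. Thus $E_I$ is not preferred.

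Hence $q[M]$ is skeptically accepted iff $\varphi$ is unsatisfiable. The AFN has width $O(\sqrt N)$ and is built in time $2^{O(\sqrt N)}$. An algorithm running in time $2^{o(w^2)}n^{O(1)}$ would decide 3-SAT in time $2^{o(N)}$. □

*Proof of part 3.* As in Dvořák and Woltran (2010), we record an assignment in the range of an extension. Here a few chains record a whole block of variables.

Fix a constant $k$. Let $m$ be least such that $2^m$ exceeds the number of clauses, so $m=O(\log N)$. List the clauses as $\gamma_1,\dots,\gamma_{2^m-1}$, repeating some if necessary. After padding, split the variables into $k$ blocks of size $\lceil N/k\rceil$. Put $K=2^{\lceil N/k\rceil}$ and $M=2^m(K+1)$. A number $t<K$ encodes an assignment to a block, and $t=K$ leaves the block unassigned.

Let $H_i(t,\sigma)=1$ iff $\sigma\ne0$, $t<K$, and giving block $i$ the value $t$ makes a literal of $\gamma_\sigma$ true. Let $G_i$ be the circuit of Lemma A.2 for $H_i$. For fixed $\sigma$, the map $t\mapsto G_i(t,\sigma)$ is nondecreasing and has values at most $K$. Its fixed points are the $t\le K$ with $H_i(t,\sigma)=0$.

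The network has a *core*
$$b_j=\mathrm{bool}(b_j)\quad(0\le j<m),\qquad x_i=G_i(x_i,b)\quad(1\le i\le k),\qquad q=\neg\max_jb_j,$$
together with $\omega$ and the equations
$$\ell_i=\min(x_i,\omega),\qquad r_i=\max(x_i,\omega),\qquad e=\min(q,\omega).$$

Call $(\sigma,\xi)$ a *state* if $0\le\sigma<2^m$, $\xi\in\{0,\dots,K\}^k$, and $H_i(\xi_i,\sigma)=0$ for all $i$. Thus $(0,\xi)$ is always a state. For $\sigma\ne0$, the pair $(\sigma,\xi)$ is a state iff $\xi$ makes no literal of $\gamma_\sigma$ true. Each state gives a solution $I_{\sigma,\xi}$ with $b=\sigma$, $x=\xi$, and singletons throughout the core.

Every solution $I$ is refined by one of these. To see this, choose a truth value in each $I(b_j)$, and let $\sigma$ be the number they encode. By the monotonicity of interval evaluation, $G_i(\cdot,\sigma)$ maps $I(x_i)$ into itself. Being nondecreasing, it has a fixed point $\xi_i\in I(x_i)$. All other variables are computed acyclically from $b$, $x$ and $\omega$, so $I_{\sigma,\xi}$ refines $I$.

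Solutions of distinct states do not refine each other. Hence the preferred extensions correspond exactly to the states.

For $I=I_{\sigma,\xi}$, the sets $U_I(v)$ are empty on the core, and $U_I(\omega)$ does not depend on the state. The remaining sets are
$$U_I(\ell_i)=\{1,\dots,\xi_i\},\qquad U_I(r_i)=\{\xi_i+1,\dots,M\},\qquad U_I(e)=\begin{cases}\{1,\dots,M\}&\text{if }\sigma=0,\\ \emptyset&\text{otherwise.}\end{cases}$$
By Proposition 1, a state $(\sigma',\xi')$ has a strictly larger range than $(\sigma,\xi)$ iff $\xi'=\xi$, $\sigma=0$ and $\sigma'\ne0$.

Consequently, $(0,\xi)$ is semi-stable iff $\xi$ makes a literal of every clause true. The extension of a state contains $q[M]$ iff $\sigma=0$, and it contains $\bar q[M]$ iff $\sigma\neq0$. So $q[M]$ is credulously accepted iff $\varphi$ is satisfiable, and $\bar q[M]$ is skeptically accepted iff $\varphi$ is unsatisfiable.

The AFN has width $O(k\log N)$ and $2^{N/k}N^{O(1)}$ arguments, and it is built in time polynomial in the latter quantity. For each fixed $k$, an algorithm running in time $2^{2^{o(w)}}n^{O(1)}$ would decide 3-SAT in time $2^{cN/k+o(N)}$, with $c$ independent of $k$. For large $k$ this contradicts ETH. □

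**Theorem 7.** *For Rec-BAFs with acyclic supports between arguments, credulous complete acceptance is NP-hard at width $1$. If supports are unattacked, it takes time $|\Delta|^{O(w)}$, is W[1]-hard, and under ETH has no $f(w)|\Delta|^{o(w)}$ algorithm.*

*Proof.* We treat RAFN and ASAF. All supports target arguments, so reversing them gives the results for RAFD and AFRAD. In both readings, an unattacked attack from $a$ contributes exactly $\neg a$ to the equation of its target.

*Part 1.* Given an AF with arguments $a_1,\dots,a_n$, add an argument $z$ and supports $z\Rightarrow a_1\Rightarrow\dots\Rightarrow a_n$. Let $z$ attack every support. The width is $1$. In every solution $z$ is true and all supports are false, so the equations for the $a_i$ reduce to those of the AF. Credulous complete acceptance for AFs is NP-hard.

*Part 2, upper bound.* All supports are true, so truth values do not increase along a chain. This leaves at most $(n+1)^{2w}$ valuations of the arguments.

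Call an attack *anchored* if repeatedly taking targets leads from it to an argument. The anchored attacks form finite trees, so a valuation of the arguments determines their values. We can then check the equations of the arguments. The remaining attacks occur only in each other's equations. Those equations always have a solution, obtained by iteration from the all-undecided valuation, since Kleene's connectives are monotone in the information order. Thus each valuation of the arguments is checked in polynomial time.

*Part 2, lower bounds.* Let $G$ be a loopless graph on $\{0,\dots,M\}$ with $M\geq1$, and let $k\ge2$. Apply Proposition 1 to the network $x_i=x_i$ $(1\le i\le k)$, whose solutions are all choices of $k$ intervals. Add two arguments $z$ and $q$.

For all $i<j$ and every nonadjacent pair $(s,t)$ of vertices, including $s=t$, add a separately named attack $\alpha_{i,j,s,t}$ from $z$ to $q$. Let it be attacked by those of
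$$x_i[s+1],\qquad\bar x_i[M-s+1],\qquad x_j[t+1],\qquad\bar x_j[M-t+1]$$
that exist. The argument $z$ is true. In both readings, $\alpha_{i,j,s,t}$ is false iff one of these four arguments is true, that is, iff $(s,t)\notin I(x_i)\times I(x_j)$.

Hence $q$ is true iff, for all $i<j$, every vertex in $I(x_i)$ is adjacent to every vertex in $I(x_j)$. Such intervals exist iff $G$ has a $k$-clique. The construction takes polynomial time and has width $2k+2$, so both lower bounds follow from Section 2.4. □
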